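# Clustering Traces of Concurrent Workflows up to Small Edit Distance: A Quasi-Polynomial Approximation Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trace clustering describes a log by a union of $m$ workflow schemas that admits as little extra behavior as possible. Greco, Guzzo, Pontieri and Saccà posed this problem, treated it heuristically, and proposed compliance up to edit distance as a way to handle noise. We show that this relaxation changes the complexity of the problem for *concurrent* schemas, that is, partial orders on a common set of $n$ activities. The size of a model is the number of traces that it admits exactly.

With exact compliance, approximating the least size within $2^{n^{1-\xi}}$ is NP-hard for every $\xi>0$, already for $m=3$. In contrast, for fixed $m,\gamma,\varepsilon$ and an arbitrary log, a randomized quasi-polynomial algorithm finds $m$ schemas whose size is *at most the optimum*. It gives up an $\varepsilon$ fraction of the log and moves at most $\gamma n$ activities in each remaining trace. If the optimum may itself move $\eta n$ activities per trace, the algorithm moves $(4\eta+\gamma)n$, and its size is at most the larger of the optimum and $2^{O(n)}$. The key result is that one schema can be learned in this sense from $O(\log^2 n\log\log n)$ traces, under any distribution, given a bound on its size. The usual rule of keeping the precedences common to the sample can need $\Omega(n^{1/3})$ traces.

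**Keywords:** Process Mining, Trace Clustering, Partial Orders, Edit Distance.

## 1 Introduction and Overview of the Results

A single control flow graph often fits a log only by admitting much behavior that never occurs. Greco, Guzzo, Pontieri and Saccà [1, 2] therefore cluster the traces and mine one schema per cluster. Their *Minimal Process Discovery* problem asks for the soundest union of $m$ schemas that covers a prescribed fraction of the log. They leave two matters open. Their algorithm has no approximation guarantee, and their treatment of noise by edit distance is only a closing suggestion.

As an example, consider authenticating a client ($a$), checking the stock ($b$), billing ($c$) and shipping ($d$). Ordinary orders produce $abcd$, $acbd$ and $bacd$, and urgent orders produce $bdac$. One partial order that fits this log admits at least six traces. Two partial orders admit exactly the four observed ones. With $n$ activities the saving can be superexponential, and the log can be a tiny, biased part of the possible behavior.

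We address both matters for processes built from sequencing, and-splits and and-joins. We assume nothing about how the log was generated or how well its variants are separated. The contributions are as follows.

- In Section 2 we state the main result. For fixed $m$ and arbitrarily small constant losses in completeness and edit distance, the optimal size is matched in quasi-polynomial time, with no additional schemas. With adversarial noise this holds up to a factor 4 in the distance, provided that the optimum exceeds a bound $2^{O(n)}$.
- In Section 3 we reduce clustering to learning one schema from polylogarithmically many traces.
- In Section 4 we construct the learner. It keeps only the precedences of a partition into chains, which it draws from a fractional partition of maximum entropy.
- In Section 5 we show that the slack in edit distance cannot be dropped unless NP has randomized quasi-polynomial algorithms. We also show that $\Omega(\log n)$ traces are necessary, and that intersecting the traces can require polynomially many.

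**Earlier work.** The standard methods for trace clustering [1, 2, 3] and for mining mixtures of partial orders [4] are heuristics. Covering a log exactly by partial orders is NP-complete [5]. An algorithm for fixed $m$ is given in [6], but it requires the log to contain every admitted trace. Clustering permutations under edit distance [7] corresponds to schemas that admit one trace each. For that case better constants than our 4 are known for the median objective. Gao et al. [8] approximate minimum-volume unions of Euclidean balls under arbitrary distributions. We know of no earlier algorithm that matches the size of the best union of partial orders on arbitrary logs under these relaxations.

Several ingredients are borrowed. The link between chain partitions and the number of traces is due to Kahn and Kim [9] and Cardinal et al. [10]. Our local test adapts the estimator of distance to monotonicity of Ailon et al. [11]. Maximum-entropy solutions are used to withstand deletions in dynamic matching [12]. Guessing a small sample from each cluster is a standard device [13].

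## 2 Formal Framework

### 2.1 Concurrent Schemas

Let $A$ be a set of $n$ activities. A *trace* is an ordering of $A$, and a *log* $L$ is a bag of traces. A *concurrent schema*, or simply a schema, is a partial order $P$ on $A$. In the terms of [1], every fork is deterministic and every join is an and-join, with dummy initial and final activities. The schema *admits* its linear extensions, and $\mathrm{size}(P)$ is their number. A schema that admits some traces also admits every linear extension of their intersection.

**Definition 1.** The distance $\mathrm{dist}(s,P)$ is the least size of a set $D\subseteq A$ such that $s$ orders $A\setminus D$ consistently with $P$. The trace $s$ is *$\gamma$-compliant* with $P$ if $\mathrm{dist}(s,P)\le\gamma n$. □

Every consistent order of $A\setminus D$ extends to a trace of $P$. So $\mathrm{dist}(s,P)$ is the number of activities that must be moved, and $\mathrm{size}(P-D)\le\mathrm{size}(P)$. The distance is computable in polynomial time: the pairs of $P$ that $s$ reverses form a partial order, and we need a largest antichain of that order.

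To *freeze* a set $D$ in a schema $Q$ is to replace $Q$ by $Q-D$, followed by $D$ in a fixed order. The result has size $\mathrm{size}(Q-D)$, and no distance grows by more than $|D|$.

**Lemma 1.** *If $Q$ is not a total order, we can find in polynomial time two activities whose freezing at least halves its size.*

*Proof.* Remove the minimal element as long as it is unique. The remaining order $Q'$ has two minimal elements $x,y$. Then
$$\mathrm{size}(Q)=\mathrm{size}(Q')\ge \mathrm{size}(Q'-x)+\mathrm{size}(Q'-y)\ge2\,\mathrm{size}(Q-\{x,y\}).\qquad\square$$

For a family $\mathcal C$ of disjoint nonempty subsets of $A$, put $\mathrm{Ent}(\mathcal C)=\sum_{C\in\mathcal C}|C|\ln(n/|C|)$. We recall the following bound with its proof.

**Lemma 2 ([9, 10]).** *Every schema $P$ has a partition $\mathcal C$ into chains such that, for all $\delta\in(0,1)$,*
$$(1-\delta)\,\mathrm{Ent}(\mathcal C)\le\ln \mathrm{size}(P)+n\ln(e/\delta).$$

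*Proof.* Repeatedly remove a longest chain, and let $\ell_v$ be the length of the chain that removes $v$. Any chain of $P$ has at most $j$ elements with $\ell_v\le j$. Hence the numbers $y_v=\delta n^{-\delta}\ell_v^{\delta-1}$ sum to at most $\delta n^{-\delta}\sum_{j\le n}j^{\delta-1}\le1$ on every chain.

By Stanley's theorem [14], the nonnegative vectors with sum at most 1 on every chain form a polytope of volume $\mathrm{size}(P)/n!$. This polytope contains the box $\prod_v[0,y_v]$. Take logarithms and use $n!\ge(n/e)^n$. □

### 2.2 The Process Model Discovery Problem

**Definition 2.** A *disjunctive schema* is a set of schemas. Its *size* is the number of traces admitted by at least one member. It is *$(\sigma,\eta)$-complete* if at least $\sigma|L|$ traces of $L$ are $\eta$-compliant with some member. We write $\mathrm{OPT}(L,m,\sigma,\eta)$ for the least size of a $(\sigma,\eta)$-complete disjunctive schema with at most $m$ members. □

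As in [2], we count admitted traces rather than instance graphs. For $\sigma=1$ and $\eta=0$, minimizing size is the same as minimizing the fraction of admitted traces that are absent from the log. We take size as the objective in all cases. It never includes traces that are only approximately compliant.

With exact compliance the problem is very hard, even if a small part of the log may be ignored.

**Theorem 1.** *There is $\varepsilon_1>0$ such that, for every fixed $\xi>0$, it is NP-hard to find a $(1-\varepsilon_1,0)$-complete disjunctive schema with at most three members and size at most $2^{n^{1-\xi}}\,\mathrm{OPT}(L,3,1,0)$.*

The proof is in Section 5. Our main result is that any constant slack in edit distance removes this loss.

**Theorem 2.** *Fix $\gamma,\varepsilon\in(0,1)$. There are a constant $K$ and a randomized algorithm with the following property. Given $L$, $m\le n$, $\sigma\in(\varepsilon,1]$ and $\eta\in[0,1]$, it runs in expected time*
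$$|L|\cdot\exp\big(O(m\log(2m)\log^2 n\log\log n)\big).$$
*With probability at least $2/3$, it returns a $(\sigma-\varepsilon,\,4\eta+\gamma)$-complete disjunctive schema with at most $m$ members. With $\mathrm{OPT}=\mathrm{OPT}(L,m,\sigma,\eta)$, the size of this schema is at most*

1. *$\mathrm{OPT}$, if $\eta=0$;*
2. *$\max\{\mathrm{OPT},K^n\}$, if $\eta>0$.*

Throughout, hidden constants depend on $\gamma$ and $\varepsilon$.

The noise model of [1] also allows omitted and repeated activities. Suppose that a string $s$ is within Levenshtein distance $j$ of a trace of $P$. Keep the first occurrence of each activity and append the missing ones, obtaining a trace $\tilde s$. This takes at most $2j$ edits. In an optimal alignment, at most $j$ activities are unmatched and at most $j$ others have an unmatched first occurrence. So $\mathrm{dist}(\tilde s,P)\le2j$. Since a move costs two edits, Theorem 2 also holds for Levenshtein distance divided by $n$, with $18\eta+2\gamma$ in place of $4\eta+\gamma$.

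## 3 Clustering Workflow Traces

The clustering algorithm calls a learner for a single schema.

**Theorem 3.** *Fix $\gamma,\varepsilon\in(0,1)$. There are a constant $K$, a number $t=O(\log^2n\log\log n)$, and a randomized procedure Learn with expected time $e^{O(t)}$ that has the following property. Let $\mathrm{size}(P)\le V$, and let $\mathcal D$ be any distribution on traces that are $\eta$-compliant with $P$. Given $V$, $\eta$ and $t$ independent traces from $\mathcal D$, with probability at least $3/4$ Learn returns a schema $Q$ such that*

1. *$\Pr_{s\sim\mathcal D}[\mathrm{dist}(s,Q)>(4\eta+\gamma)n]\le\varepsilon$;*
2. *$\mathrm{size}(Q)\le V$ if $\eta=0$, and $\mathrm{size}(Q)\le\max\{V,K^n\}$ if $\eta>0$.*

*The time bound holds on all inputs.*

Figure 1 uses *Learn* with parameters $\gamma/2$ and $\varepsilon/2$. It also estimates the sizes of schemas within a factor $\sqrt2$, using the randomized polynomial algorithm of Dyer, Frieze and Kannan [15].

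> **Input:** A log $L$ and parameters $m,\sigma,\eta$.
> **Output:** A disjunctive schema.
> **Method:**
> 1. If $\eta=0$ and at most $m$ distinct traces make up a $\sigma$ fraction of $L$, return the fewest such traces, each as a total order.
> 2. For each $m'\le m$ and each power of two $V\le2\,n!$, repeat $\lceil3(4m/\varepsilon)^{mt}\rceil$ times:
>    - draw $m'$ batches of $t$ independent uniform traces from $L$;
>    - run *Learn* on each batch, with $V$ and $\eta$;
>    - keep the resulting disjunctive schema if it is $(\sigma-\varepsilon,4\eta+\gamma/2)$-complete.
> 3. Choose a kept schema whose largest member has the least estimated size. Fail if none was kept.
> 4. Apply Lemma 1 to each member $\lceil\log_2 4m\rceil$ times, stopping at a total order. Return the result.
>
> **Fig. 1.** Algorithm *ClusterAndLearn*

*Proof of Theorem 2.* Bounded $n$ is handled by exhaustive search. So assume that $n$ is large enough for Step 4 to freeze at most $\gamma n/2$ activities per member. If Step 1 returns, its answer is optimal. If $\eta=0$ and it does not return, then $\mathrm{OPT}>m$.

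Fix an optimal solution, and let $V^*\le\mathrm{OPT}$ be the size of its largest member. Assign each $\eta$-compliant trace to a member with which it complies. Call a cluster *large* if it has at least $\varepsilon|L|/(2m)$ traces. The large clusters together contain at least $(\sigma-\varepsilon/2)|L|$ traces.

Consider Step 2 with $m'$ equal to the number of large clusters and $V^*\le V<2V^*$. With probability at least
$$\big(\tfrac34(\varepsilon/2m)^t\big)^{m'}\ge(\varepsilon/4m)^{mt},$$
each batch falls in its own large cluster and every call to *Learn* succeeds. So this happens in some repetition with probability at least $1-e^{-3}$, and the resulting schema is kept. Put $V'=V^*$ if $\eta=0$, and $V'=\max\{V^*,K^n\}$ otherwise. Every member of that schema has size at most $2V'$.

Amplify the estimates so that all are correct with probability $0.9$. The members chosen in Step 3 then have size at most $4V'$. After Step 4 they have size at most $\max\{1,V'/m\}$, so their union has size at most $\max\{m,V'\}$. This is the claimed bound, since $m<\mathrm{OPT}$ in the first case and $m\le n\le K^n$ in the second. Step 4 adds at most $\gamma n/2$ to each distance. The running time follows by counting repetitions. □

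With a constant factor more schemas, the time is quasi-polynomial in $m$ as well.

**Corollary 1.** *Fix $\gamma,\varepsilon\in(0,1)$, and let $m,V,\eta$ be given. Suppose that $m$ schemas, each of size at most $V$, are $(\sigma,\eta)$-complete. In expected time $|L|(2m)^{O(\log^2n\log\log n)}$ we can find, with probability $2/3$, at most $\lceil m\ln(3/\varepsilon)\rceil$ schemas that are $(\sigma-\varepsilon,4\eta+\gamma)$-complete. Each satisfies the size bound of Theorem 3, for a suitable constant $K$.*

*Proof.* Let $V'$ be that size bound. Run *Learn* with parameters $\gamma/2,\varepsilon/3$ on $O((3m/\varepsilon)^t\log 2m)$ random batches. With probability $0.9$, it succeeds on every cluster of weight at least $\varepsilon/(3m)$. Retain the outputs of estimated size at most $\sqrt2V'$, and apply Lemma 1 once to each that is not a total order. For bounded $n$, list all schemas of size at most $V'$ instead.

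Some $m$ of the retained schemas cover a $\sigma-2\varepsilon/3$ fraction of the log, at distance $(4\eta+\gamma)n$. Greedy maximum coverage with $\lceil m\ln(3/\varepsilon)\rceil$ choices covers at least $1-\varepsilon/3$ times as much. □

### 3.1 Schemas with Little Concurrency

We first prove Theorem 3 when $\eta=0$ and $V<K^n$, for any constant $K$. Here *Learn* returns the intersection $Q$ of its $t$ traces. Every relation of $P$ holds in $Q$, so $\mathrm{size}(Q)\le V$.

By Lemma 2, $P$ has a chain partition with $\mathrm{Ent}\le K'n$ for a constant $K'$. Put $w=e^{2K'/\gamma}$, and call a chain *long* if it has at least $n/w$ elements. There are at most $w$ long chains, and at most $\gamma n/2$ activities lie outside them.

Let $s$ be a fresh trace. Call an activity $y$ *extreme* if, for some long chain $C$, strictly fewer elements of $C$ precede $y$ in $s$ than in each of the $t$ samples. By symmetry among the $t+1$ traces, this has probability at most $w/(t+1)$.

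Suppose that $x<_Qy$, that $x$ lies in a long chain, and that $s$ puts $y$ before $x$. All the traces list the chain of $x$ in order, so $y$ is extreme. Deleting the extreme activities and those outside long chains therefore makes $s$ consistent with $Q$.

For $t\ge8w/(\gamma\varepsilon)$, Markov's inequality gives $\Pr[\mathrm{dist}(s,Q)>\gamma n]\le\varepsilon/4$, over the samples and $s$. A second application gives error at most $\varepsilon$ with probability $3/4$. □

## 4 Dealing with Highly Concurrent Schemas

We now prove the remaining cases of Theorem 3. Set
$$\delta=\frac1{\lceil40/\gamma\rceil},\qquad \beta=4\eta+19\delta,\qquad R=\Big\lceil\frac{64}{\delta^2\varepsilon}\Big\rceil^2,$$
$$K_0=2\ln(e/\delta)+\ln R+4,\qquad K=\lceil e^{K_0/\delta}\rceil .$$
If $\eta>0$ and $V<K^n$, replace $V$ by $K^n$. If $V\ge n!$, return the empty order. We may thus assume $K^n\le V<n!$, which implies $n>K\ge R$. The samples are $s_0,\dots,s_{t-1}$, and $s_0$ serves as a reference order.

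By Lemma 2, a partition into chains is enough to nearly achieve the size of $P$. Many partitions fit a small sample, however, and an arbitrary one may fail on the next trace. We therefore spread our choice over the partitions, measuring the spread on short features of the chains.

### 4.1 Relevant Features of a Chain

Put $J=2/\delta+4$. An integer interval $I=[a,b]\subseteq[1,n]$ is *standard* if, for some power of two $u$, both $a-1$ and $b$ are multiples of $u$ and $|I|\le Ju$. It is *near* the position $i$ if
$$a-\delta|I|\le i\le b+\delta|I|.$$
A standard interval near $i$ is a *right probe* of $i$ if $i\le a$, and a *left probe* of $i$ if $i\ge b$.

Since $\delta J\le3$, each $u$ leaves at most $J+7$ choices of $a$ and $J$ choices of length for an interval near $i$. So at most $W=J(J+7)(1+\log_2n)$ standard intervals are near any position. Let $k$ be the least odd integer with $We^{-2\delta^2k}\le\delta$. Then $k=O(\log\log n)$.

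**Definition 3.** A *marked chain* of length $\ell$ consists of distinct activities $x_1,\dots,x_\ell$, listed in the order of $s_0$, and a tuple $z_I\in A^k$ for each standard $I\subseteq[1,\ell]$. Its *window* at $i$ records $\ell$, $i$, $x_i$, and the tuples of the standard intervals near $i$.

For a trace $s$, let $\mathrm{pos}_s(x)$ be the position of $x$ in $s$, and let $\mathrm{med}_s(z_I)$ be the median position of the entries of $z_I$. The window *passes* $s$ if $\mathrm{pos}_s(x_i)\le\mathrm{med}_s(z_I)$ for every right probe $I$ of $i$, and $\mathrm{pos}_s(x_i)\ge\mathrm{med}_s(z_I)$ for every left probe. Otherwise it *fails* $s$. □

The entries of $z_I$ need not belong to the chain. The test is sound whatever they are.

**Lemma 3.** *If the windows at $i<i'$ of a marked chain both pass $s$, then $x_i$ precedes $x_{i'}$ in $s$.*

*Proof.* Let $u$ be the least power of two with $i'-i+1\le Ju$. Let $I=[a,b]$ be the largest interval in $[i,i']$ with $a-1$ and $b$ divisible by $u$. If $u=1$, then $I=[i,i']$. Otherwise fewer than $u$ positions are lost at each end, and $|I|>Ju/2-2u=u/\delta$.

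In both cases $I$ is a right probe of $i$ and a left probe of $i'$. Hence $\mathrm{pos}_s(x_i)\le\mathrm{med}_s(z_I)\le\mathrm{pos}_s(x_{i'})$, and the two activities are distinct. □

On a nearly sorted chain, random marks make most windows pass.

**Lemma 4.** *Suppose that $s$ lists the activities $x_i$, $i\notin D$, in increasing order of $i$. Draw the entries of each $z_I$ independently and uniformly from $\{x_j:j\in I\}$. The expected number of windows that fail $s$ is at most $(3+18\delta)|D|+\delta\ell$.*

*Proof.* The *density* of an interval is the fraction of its positions that lie in $D$. Put $\theta=1/2-2\delta$. Let $B^+$ be the set of left endpoints of subintervals of $[1,\ell]$ with density at least $\theta$, and let $B^-$ be the set of their right endpoints.

Scanning from the left, we can cover $B^+$ by disjoint intervals of density at least $\theta$. So $|B^+|\le|D|/\theta$, and likewise $|B^-|\le|D|/\theta$. Both sets contain $D$, whence
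$$|B^+\cup B^-|\le(2/\theta-1)|D|\le(3+18\delta)|D|.$$

Let $i\notin B^+\cup B^-$. Every probe of $i$ has density below $1/2-\delta$, since otherwise extending it to $i$ would give density at least $(1/2-\delta)/(1+\delta)\ge\theta$. As $i\notin D$, the condition for a probe holds whenever a majority of its entries come from positions outside $D$. By Hoeffding's inequality and a union bound, the window fails with probability at most $We^{-2\delta^2k}\le\delta$. □

### 4.2 Computing a Cover of Maximum Entropy

Let $\Omega$ consist of all windows and one extra symbol $\bot$. Then
$$\ln|\Omega|=O(kW\log n)=O(\log^2n\log\log n).$$

**Definition 4.** A *fractional cover* gives each marked chain $c$ a weight $\lambda(c)\ge0$, so that for each activity $v$ the chains containing $v$ have total weight $p_v\le1$. Its *profile* is the following distribution $\mu$ on $\Omega$. The mass of a window is $1/n$ times the total weight of the chains having that window, and $\bot$ receives the remaining mass. The *price* of $\mu$ is $\sum_{\omega\ne\bot}\mu(\omega)\lceil\ln(n/\ell_\omega)\rceil$, where $\ell_\omega$ is the length recorded in $\omega$. □

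For a trace $s$, let $F_s\subseteq\Omega$ consist of $\bot$ and the windows that fail $s$. Put
$$h=\Big\lceil\frac{\ln V+n\ln(e/\delta)}{(1-\delta)n}\Big\rceil+2 .$$
Let $\mathcal P_r$ be the set of profiles $\mu$ of price at most $h$ such that $\mu(F_{s_j})\le\beta$ for $1\le j\le r$.

**Lemma 5.** *The set $\mathcal P_r$ is convex. In time polynomial in $|\Omega|$ and $r$, we can find that it is empty, or find a fractional cover whose profile $\mu_r\in\mathcal P_r$ has Shannon entropy within $\delta^2/2$ of the maximum.*

*Proof.* For each $\ell$, form a layered graph whose $i$-th layer consists of the windows with length $\ell$ and position $i$. Join windows in consecutive layers if they agree on their common tuples and their activities are in the order of $s_0$.

The positions near a given standard interval form a nonempty interval. Hence the paths through all layers correspond exactly to the marked chains. Profiles therefore correspond to flows in these graphs, and all the conditions are linear in the flow.

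Replace $-x\ln x$ by a concave piecewise linear function with rational data and error at most $\delta^2/(4|\Omega|)$ on $[0,1]$. Polynomially many pieces suffice. Solve the resulting linear program, and decompose the flow into paths. □

**Lemma 6.** *Under the assumptions of Theorem 3, every $\mathcal P_r$ is nonempty.*

*Proof.* Take the partition $\mathcal C$ of Lemma 2. Delete a set $D_0$ of at most $\eta n$ activities so that $s_0$ becomes consistent with $P$. The remaining chains are listed in order by $s_0$. Give each of them total weight 1, spread over the random marks of Lemma 4. Let $\mu^*$ be the resulting profile.

The derivative of $x\ln(n/x)$ is at least $-1$ on $(0,n]$, so the deletion raises $\mathrm{Ent}$ by at most $n$. The price of $\mu^*$ is thus at most $\mathrm{Ent}(\mathcal C)/n+2\le h$. For every $\eta$-compliant trace $s$, summing Lemma 4 over the chains gives
$$\mu^*(F_s)\le\eta+(3+18\delta)\eta+\delta\le\beta.\qquad\square$$

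The next lemma explains why few traces suffice. A trace on which the current cover does badly uses up a constant amount of entropy, and only $\ln|\Omega|$ is available.

**Lemma 7.** *Under the assumptions of Theorem 3, at most $T=2\delta^{-2}\ln|\Omega|$ indices $r$ satisfy $\mu_r(F_{s_{r+1}})>\beta+\delta$.*

*Proof.* Let $\Phi_r$ be the maximum of the entropy $H$ on $\mathcal P_r$. These numbers are nonincreasing and lie in $[0,\ln|\Omega|]$.

Suppose that $r$ satisfies the inequality, and let $\nu$ attain $\Phi_{r+1}$. Since $\nu(F_{s_{r+1}})\le\beta$, the total variation distance between $\mu_r$ and $\nu$ exceeds $\delta$. Their midpoint $\bar\mu$ lies in $\mathcal P_r$. By Pinsker's inequality,
$$\begin{aligned}\Phi_r\ge H(\bar\mu)&=\frac{H(\mu_r)+H(\nu)}2+\frac{\mathrm{KL}(\mu_r\|\bar\mu)+\mathrm{KL}(\nu\|\bar\mu)}2\\&\ge\frac{\Phi_r-\delta^2/2+\Phi_{r+1}}2+\frac{\delta^2}2.\end{aligned}$$
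Thus $\Phi_{r+1}\le\Phi_r-\delta^2/2$. □

Take $t\ge1+8T/\varepsilon$, and large enough for Section 3.1. *Learn* chooses $r$ uniformly from $\{0,\dots,t-2\}$ and computes $\mu=\mu_r$. If $\mathcal P_r$ is empty, it returns $s_0$ as a total order. The trace $s_{r+1}$ is independent of $\mu_r$, so for a fresh trace $s\sim\mathcal D$, Lemma 7 gives
$$\Pr[\mu(F_s)>\beta+\delta]\le\varepsilon/8.\tag{1}$$

### 4.3 From the Cover to a Schema

Let $\lambda$ be the cover found for $\mu$, and put $h'=h+\ln R+1$. Note that $\lambda(c)\le1$ for all $c$. *Learn* finishes as in Figure 2.

> **Input:** The fractional cover $\lambda$.
> **Output:** A schema $Q$.
> **Method:**
> 1. Make $R$ copies of each marked chain $c$ of positive weight. Retain each copy independently with probability $\lambda(c)$.
> 2. Each activity lists the retained copies that contain it, and independently draws $j$ uniformly from $\{1,\dots,R\}$. It joins the $j$-th copy if there is one, and is otherwise *unassigned*. Let $\mathcal S$ be the family of nonempty classes.
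> 3. If $\mathrm{Ent}(\mathcal S)>(1+\delta)nh'$, go back to Step 1.
> 4. Order each class as in $s_0$, with no relations between classes.
> 5. Freeze the unassigned activities, together with $\lceil4\delta n\rceil$ assigned activities from the smallest classes (all of them, if there are fewer). Return the result.
>
> **Fig. 2.** Procedure *RoundCover*

**Lemma 8.** *Each attempt passes Step 3 with probability at least $\delta/2$. The returned schema has size at most $V$.*

*Proof.* For a class $S$ drawn from a chain of length $\ell_S$, the inequality $\ln x\le x$ gives
$$|S|\ln(n/|S|)\le|S|\ln(n/\ell_S)+|S|\ln R+\ell_S/R.$$
Sum over the classes. An activity joins a given copy of $c$ with probability at most $\lambda(c)/R$. So the first terms have expected sum at most $n$ times the price, which is at most $nh$. The second terms sum to at most $n\ln R$. The third terms have expected sum at most $\sum_vp_v\le n$. Thus $\mathbb E\,\mathrm{Ent}(\mathcal S)\le nh'$, and Markov's inequality proves the first claim.

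Let $S_v$ be the class of $v$ before freezing, and let $U$ be the set of unfrozen activities. Draw $|U|$ class labels independently, giving $S$ probability $|S|/n$ and any remaining probability to a dummy label. Distinct traces of $Q$ correspond to distinct label sequences, each of probability $\prod_{v\in U}|S_v|/n$. Step 5 removes the largest terms $\ln(n/|S_v|)$, so
$$\ln\mathrm{size}(Q)\le\sum_{v\in U}\ln\frac n{|S_v|}\le(1-4\delta)\,\mathrm{Ent}(\mathcal S)\le(1-4\delta)(1+\delta)nh'.$$
Now $nh'\le\ln V/(1-\delta)+K_0n$ and $(1-4\delta)(1+\delta)\le(1-\delta)^2$. The right side is therefore at most $(1-\delta)\ln V+K_0n$. This is at most $\ln V$, because $V\ge K^n$. □

**Lemma 9.** *For each fixed trace $s$, with probability at least $1-\varepsilon/8$ over the rounding,*
$$\mathrm{dist}(s,Q)\le(\mu(F_s)+6\delta)n.$$

*Proof.* Call an activity *bad* if it is unassigned, or if its window in the copy that it joins fails $s$. Let $X$ be the number of bad activities. By Lemma 3, deleting the bad and the frozen activities makes $s$ consistent with $Q$. Thus $\mathrm{dist}(s,Q)\le X+5\delta n$.

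Consider one attempt. Let $f_v$ be the total weight of the chains in which $v$ occurs with a failing window. Then
$$\sum_v(f_v+1-p_v)=n\mu(F_s).$$
Let $N_v$ count the retained copies that contain $v$, and let $M_v$ count those in which its window fails. Their means are $Rp_v$ and $Rf_v$, and their variances are at most $R$. Given the retained copies, the activities are bad independently, with probabilities at most
$$\frac{M_v+\max\{0,R-N_v\}}R\le f_v+1-p_v+\frac{|M_v-Rf_v|+|N_v-Rp_v|}R .$$
The conditional variance of $X$ is at most $n$. Since $n\ge R$,
$$\mathbb E\max\{0,X-n\mu(F_s)\}\le\frac{2n}{\sqrt R}+\sqrt n\le\frac{3n}{\sqrt R}.$$
Conditioning on passing Step 3 multiplies this bound by at most $2/\delta$. So $X$ exceeds $n\mu(F_s)+\delta n$ with probability at most $6/(\delta^2\sqrt R)\le\varepsilon/8$. □

*Proof of Theorem 3.* Section 3.1 covers the case $\eta=0$, $V<K^n$. In the other cases, Lemma 8 gives the size bound. By (1) and Lemma 9, with probability at least $1-\varepsilon/4$ over the samples, the coins and a fresh trace $s$,
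$$\mathrm{dist}(s,Q)\le(\beta+7\delta)n=(4\eta+26\delta)n\le(4\eta+\gamma)n.$$
By Markov's inequality, the error of $Q$ is at most $\varepsilon$ with probability $3/4$. Lemmas 5 and 8 give expected time polynomial in $|\Omega|$, which is $e^{O(t)}$. □

## 5 Lower Bounds

**Exact compliance.** We use Petrank's theorem [16]. For some $\varepsilon_0\in(0,1)$, it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring makes at least an $\varepsilon_0$ fraction of the edges monochromatic.

*Proof of Theorem 1.* Take a graph with $g$ edges, and put $\ell=g^c$ for a fixed integer $c>\max\{1,1/\xi\}$. A *block* is a sequence of activities that every trace lists consecutively and in order. All traces go through the same stages, in the same order.

- Each edge has a stage with four blocks $a,a',b,b'$ of length $\ell$.
- Three further stages have two blocks of length $5\ell g$ each.

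Thus $n=34\ell g$. On an edge stage we use the orders
$$\rho_0=aa'bb',\qquad\rho_1=a'bab',\qquad\rho_2=a'b'ab,\qquad\rho_3=a'ab'b.$$
The trace of a vertex $u$ uses $\rho_1$ if $u$ is the first endpoint of the edge, $\rho_2$ if it is the second, and $\rho_0$ otherwise. It lists the three further stages in a default order, and it occurs $\deg(u)$ times in the log.

There are also three *anchor* traces, each occurring $2g$ times. Anchor $i$ uses $\rho_3$ on all edge stages and swaps the two blocks of the $i$-th further stage. Put $B=\binom{10\ell g}{5\ell g}\ge32^{\ell g}$.

Given a proper coloring, cluster color class $i$ with anchor $i$. No cluster uses both $\rho_1$ and $\rho_2$ on an edge stage. Without $\rho_2$, the stage is covered by the two chains $ab'$ and $a'b$. Without $\rho_1$, it is covered by $ab$ and $a'b'$. Hence $\mathrm{OPT}(L,3,1,0)\le3B\,16^{\ell g}$.

Now put
$$M=\frac{B\,27^\ell\,16^{\ell(g-1)}}{(3\ell+1)^{2g}}.$$
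A schema that admits two anchors has size at least $B^2\ge M$. A schema that admits an anchor and both endpoints of an edge also has size at least $M$, for three reasons:

- The anchor's further stage contributes a factor $B$.
- On the stage of that edge, $\rho_1,\rho_2,\rho_3$ make $a,b,b'$ pairwise incomparable. This contributes at least $27^\ell/(3\ell+1)^2$.
- Every other edge stage sees both $\rho_0$ and $\rho_3$, and contributes at least $\binom{2\ell}{\ell}^2\ge16^\ell/(2\ell+1)^2$.

For large $g$, we have $M>2^{n^{1-\xi}}\cdot3B\,16^{\ell g}$. Take $\varepsilon_1=\varepsilon_0/9$, and note that $|L|=8g$. On a 3-colorable graph, a solution as in the theorem has size below $M$ and covers all the anchors. Each of its three members therefore admits exactly one anchor, and none admits two adjacent vertices.

The uncovered vertices have total degree below $\varepsilon_0g$. Color each covered vertex by a member that admits it, and color the rest arbitrarily. Fewer than $\varepsilon_0g$ edges are monochromatic. This can be checked, which decides the gap problem. □

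**Intersecting the traces.** The rule of Section 3.1 cannot replace Section 4. The example below is of the Ruzsa–Szemerédi type used in monotonicity testing [17, 18].

**Theorem 4.** *For $n=8q^3$ there is a distribution on traces such that the intersection of any $q/2$ or fewer samples is at distance at least $n/8$ from a fresh trace, with probability at least $1/2$.*

*Proof.* Take activities $a_p$ and $b_p$ for $p\in[1,2q]\times[1,2q^2]$. For $j=1,\dots,q$, let the trace $s_j$ sort them by the keys
$$a_{(x,y)}\mapsto y-2jx+\tfrac12,\qquad b_{(x,y)}\mapsto y-2jx+j^2,$$
breaking ties arbitrarily. Use the uniform distribution on these traces.

For $i\in[1,q]$ and $p\in[1,q]\times[1,q^2]$, the key of $b_{p+(i,i^2)}$ minus the key of $a_p$ is $(i-j)^2-\frac12$. For each $i$, these $q^3$ disjoint pairs are thus ordered one way by $s_i$ and the other way by every other $s_j$. If $s_i$ is not sampled, it is at distance at least $q^3=n/8$ from the intersection. □

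**The number of traces.** The sample bound of Theorem 3 is optimal up to a factor $O(\log n\log\log n)$.

**Theorem 5.** *For $\eta=0$, $\gamma=1/20$ and $\varepsilon=1/10$, any procedure with the guarantees of Theorem 3 needs $\Omega(\log n)$ traces for infinitely many $n$, whatever its running time.*

*Proof.* Let $A=\{0,1\}^d$ with $d=100p$ and $p\ge2$. For a coordinate $j$ and a bit $b$, let $s_{j,b}$ list the activities with $x_j=b$ first and the others next, each half in lexicographic order.

Choose a uniformly random set $S$ of $p$ coordinates. Let $P$ consist of $2^p$ lexicographically ordered chains, one for each value of the coordinates in $S$. Its size is at most $V=2^{pn}$. Let $\mathcal D$ be uniform on the traces $s_{j,b}$ with $j\in S$, all of which $P$ admits.

Suppose that $\mathrm{size}(Q)\le V$. Let $G$ be the set of coordinates $j$ for which both $s_{j,0}$ and $s_{j,1}$ are $\gamma$-compliant with $Q$. Take the chain partition of $Q$ from Lemma 2. For $j\in G$, deleting at most $n/10$ activities makes coordinate $j$ constant on each chain.

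By Fano's inequality, the chain of a uniformly random activity carries at least half a bit of information about each coordinate in $G$. The coordinates are independent, so $\mathrm{Ent}\ge n|G|(\ln2)/2$. Lemma 2 with $\delta=1/2$ now gives $|G|\le4p+10$.

Suppose that the procedure sees at most $p/4$ traces. The unseen part of $S$ is uniform among the unseen coordinates. Counting $|S\cap G|$ as zero when the output is too large, its expectation is at most
$$\frac p4+p\cdot\frac{4p+10}{d-p/4}\le0.35p.$$
Error at most $1/10$ requires $|S\cap G|\ge0.8p$, which has probability below $1/2$. □

## 6 Conclusions

For concurrent schemas, the edit-distance compliance suggested in [1] makes clustering with a worst-case guarantee possible. For fixed $m$ and with small constant losses in distance and completeness, the size of the best exact model can be matched on every log in quasi-polynomial time. With exact compliance, even a nearly exponential approximation is NP-hard.

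Three limitations remain. The algorithm is quasi-polynomial, and its constants grow quickly as $\gamma$ decreases, so we make no claim of practical efficiency. On noisy logs we match the optimal size only when it is at least $K^n$. Finally, the schemas contain no exclusive choices or loops, and we do not know whether a similar guarantee holds when they do.
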